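# The Implicit Bias of Adafactor: A Sharp Dichotomy in the Decay Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adafactor replaces the second-moment matrix of Adam by a rank-1 factorization, lets the decay rate grow as $1-k^{-c}$, and clips its updates. Existing theory bounds its gradient norm but does not say which solution it selects. We answer this question for full-batch Adafactor on linearly separable data, with the standard step-size $\rho_0/\sqrt k$, a constant clipping threshold and no regularization constant. If $c=1$, then on every separable dataset and for every $\rho_0$, the iterates converge in direction to a maximum-margin classifier for a rank-1 weighted norm. If $c<1$, which includes the default $c=0.8$, a limiting classifier need not exist. In fact, while the loss tends to zero, the direction of the iterates can follow any prescribed dissipative differential equation forever, with an arbitrarily small error in the vector field. The factorization is responsible: at the default decay rate, the unfactored algorithm always has a maximum-margin limit. If no row or column of the gradient can vanish, the threshold moves from $c=1$ to exactly $c=2/3$.

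## 1 Introduction

Adaptive methods such as Adam [9] are routinely applied to models that can fit their training data in many ways. The optimizer then decides which model is learned. The standard test case for this *implicit bias* is linear classification of separable data,

$$\min_{X\in\mathbb R^{n\times m}} f(X)=\sum_{s}\exp(-\langle Z_s,X\rangle),\tag{1}$$

where each of the finitely many matrices $Z_s$ is an input multiplied by its label. Gradient descent maximizes the Euclidean margin on (1) [15], AdaGrad a weighted Euclidean margin [12], and Adam the $\ell_\infty$-margin [19].

Adafactor [14] saves memory by storing only the row and column sums of Adam's second-moment matrix. Hong and Lin [7] proved that it finds stationary points of smooth objectives, by treating it as an approximation of Adam. Their stochastic bounds are best for the decay rate $1-1/k$, although practice uses $1-k^{-0.8}$. These bounds need a sizeable regularization constant and a clipping threshold that is infinite or grows with $k$. Their work suggests that factorization is essentially harmless, but leaves open whether it changes the model that is learned.

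We show that it does, and we determine exactly which decay rates are safe. Our results are as follows.

- For $c=1$, Adafactor with constant clipping converges in direction to a maximum-margin classifier on every separable dataset. No upper bound on $\rho_0$ is needed.
- For every $c<1$, there are separable datasets on which the loss tends to zero and the direction simulates an arbitrary dissipative vector field. In particular, the prediction on a fixed test input can flip infinitely often.
- For $2/3<c<1$, the unfactored algorithm always converges in direction, with loss $\exp(-\Omega(k^{1-c}))$. On the same data, the loss of Adafactor can decay more slowly than any prescribed power of $k$.

| | $0\le c\le 2/3$ | $2/3<c<1$ | $c=1$ |
|---|---|---|---|
| Adafactor, all separable data | arbitrary dynamics | arbitrary dynamics | maximum margin |
| Adafactor, non-degenerate data | arbitrary dynamics | maximum margin | maximum margin |
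| Unfactored, all separable data | not studied here | maximum margin | maximum margin |

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. Section 5 gives the positive results. Sections 6 and 7 give the negative results, without and with active clipping. Section 8 explains the ideas, and the appendix contains complete proofs.

## 2 Additional related work

**Theory of factored methods.** Besides [7], convergence has been studied for related factored methods in continuous time [11, 13]. We know of no earlier result on the implicit bias of Adafactor.

**Implicit bias.** Margin maximization is known for steepest descent [16, 6], Muon [3] and row-normalized methods [8]. With a fixed positive regularization constant, Adam-type methods eventually have the bias of gradient descent [18]. For this reason [19] sets the constant to zero, and we do the same. Per-sample updates can change the bias of Adam [2].

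The works closest to our positive results are [12], where the preconditioner of AdaGrad converges, and [5], which shows that Adam's bias depends on the learning-rate schedule and identifies a regime of second-moment freezing. We borrow the idea that a convergent preconditioner determines a margin. The new difficulty is to prove that a factored, clipped preconditioner converges.

**Complex dynamics.** Recurrent networks can approximate general flows [4], and so can learning dynamics in games [1]. We use the same approximation principle, but we must realize the network inside a gradient method on a single convex loss. A non-convergent trajectory of continuous-time AdamW, driven by a specially chosen second-moment field, appears in [17]. Our main theorems use exact gradients and no weight decay.

**Notations.** Quotients and square roots of matrices, and the product $\odot$, are entrywise. We write $|\cdot|$ for the Euclidean norm of a vector and $\mathrm{RMS}(X)=\|X\|_F/\sqrt{mn}$. For $H$ with positive entries, $\|X\|_H^2=\sum_{ij}H_{ij}X_{ij}^2$, and the dual norm is $\|\cdot\|_{1/H}$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

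## 3 Problem setup

We study (1). The multiclass exponential loss is the special case $Z_s=(e_y-e_{y'})x^\top$.

**Assumptions.**

- **(A1)** Separability: some $X^\circ$ with $\|X^\circ\|_F=1$ satisfies $\langle Z_s,X^\circ\rangle\ge\gamma>0$ for all $s$.
- **(A2)** Initialization: $\nabla f(X_1)$ has no zero row and no zero column. For the unfactored algorithm, it has no zero entry.
- **(A3)** Non-degeneracy, used only where stated: no convex combination of the $Z_s$ has a zero row or a zero column.

Assumption (A2) only prevents division by zero. It holds for almost every $X_1$ once we discard the rows and columns (for the unfactored algorithm, the entries) on which all data vanish.

**Definition 3.1.** Let $X_H$ be the unique maximizer of $\min_s\langle Z_s,X\rangle$ over $\|X\|_H\le1$. A run *maximizes the $H$-margin* if $f(X_k)\to0$ and $X_k/\|X_k\|_H\to X_H$.

**Definition 3.2.** A locally Lipschitz field $F:\mathbb R^N\to\mathbb R^N$ is *dissipative* if $\langle F(z),z\rangle<0$ whenever $|z|=1$. A sequence $(z_k)_{k\ge2}$ *$\delta$-follows* $F$ if $|z_k-w_k|\le\delta$, where $|w_0|\le\delta$ and

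$$w_k=w_{k-1}+\tau_k\big(F(w_{k-1})+e_k\big),\qquad 0\le\tau_k\le\delta,\quad |e_k|\le\delta,\quad \sum_k\tau_k=\infty.\tag{2}$$

A run *$\delta$-simulates* $F$ if there are linear maps $P:\mathbb R^{n\times m}\to\mathbb R^N$ and $\xi:\mathbb R^{n\times m}\to\mathbb R$ such that $\inf_{k\ge2}\xi(X_k)/\|X_k\|_F>0$ and $PX_k/\xi(X_k)$ $\delta$-follows $F$.

The readout $PX_k/\xi(X_k)$ depends only on the direction of $X_k$. Recursion (2) is an inexact Euler scheme for $\dot w=F(w)$ that runs for infinite time.

## 4 A review of Adafactor

**Matrix factorization.** For a nonnegative matrix $V$ with row sums $R_i$, column sums $C_j$ and total sum $S$, let $\mathcal F(V)_{ij}=R_iC_j/S$. Full-batch Adafactor [7, Algorithm 2] takes $G_k=\nabla f(X_k)$, $V_0=0$ and

$$V_k=\beta_kV_{k-1}+(1-\beta_k)(G_k\odot G_k+\epsilon_1),\qquad U_k=G_k/\sqrt{\mathcal F(V_k)}.$$

Only the row and column sums of $V_k$ are stored. The *unfactored algorithm* uses $V_k$ in place of $\mathcal F(V_k)$ and is otherwise identical.

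**Update clipping.** For a threshold $d\ge1$, the step is

$$X_{k+1}=X_k-\eta_kU_k,\qquad \eta_k=\rho_k/\max\{1,\mathrm{RMS}(U_k)/d\}.\tag{3}$$

**Increasing decay rate.** Unless stated otherwise,

$$\rho_k=\rho_0/\sqrt k,\qquad \beta_k=1-k^{-c},\qquad \epsilon_1=0,\tag{4}$$

with arbitrary $\rho_0>0$ and $c\in[0,1]$. The defaults of [14] are $c=0.8$, $d=1$ and $\epsilon_1=10^{-30}$. As in [7], the step-size is not multiplied by the parameter scale.

## 5 Margin maximization for full-batch Adafactor

We begin with the schedule that is best in the analysis of [7]. The proofs for this section are in Appendix A.

**Theorem 5.1.** *Let $c=1$ and $d<\infty$, and let (A1) and (A2) hold. Then $V_\infty=\sum_kG_k\odot G_k$ is finite, and Adafactor maximizes the $H$-margin for $H=\sqrt{\mathcal F(V_\infty)}$.*

The weight matrix $H$ has rank one. As for AdaGrad, it depends on the trajectory.

A wider range of decay rates is safe if the factorization is removed or the data are non-degenerate.

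**Theorem 5.2.** *Let $2/3<c\le1$ and $d<\infty$, and let (A1) and (A2) hold. Consider either the unfactored algorithm, or Adafactor under (A3). Then the run maximizes the $H$-margin for some positive $H$, and*

$$f(X_k)=O\Big(\exp\Big(-\tfrac12\sum_{l\le k}l^{-c}\Big)\Big).$$

## 6 Arbitrary dynamics without update clipping

For Adafactor, the exponent $2/3$ in Theorem 5.2 cannot be lowered. The proofs for this section are in Appendix B.

**Theorem 6.1.** *Let $F$ be dissipative and let $\delta,\rho_0>0$. There is a dataset satisfying (A1) and (A3) such that, for every $c\in[0,2/3]$ and $d\in[1,\infty]$, Adafactor started at $X_1=0$ has the following properties: it never clips, its loss decreases to zero, and it $\delta$-simulates $F$.*

Choosing a field with a limit cycle gives a concrete failure.

**Corollary 1.** *There are a dissipative planar field $F$ and $\delta>0$ such that every run that $\delta$-simulates $F$ fails to converge in direction. Moreover, $\langle Z,X_k\rangle$ changes sign infinitely often for some test input $Z$.*

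**Positive regularization constant.** Under decoupled weight decay the gradients need not vanish, and the same construction works for any $\epsilon_1$.

**Corollary 2.** *Let $F$ be dissipative, $\delta,\lambda>0$ and $\epsilon_1\ge0$. Replace the step in (3) by $X_{k+1}=(1-\lambda\rho_k)X_k-\eta_kU_k$, and let $X_1=0$. There is a strongly convex quadratic on which a fixed linear image of $X_k$ $\delta$-follows $F$ for all schedules with $\beta_1=0$, $\lambda\rho_k\le1$ and $\sum_k\rho_k=\sum_k(1-\beta_k)=\infty$.*

## 7 Arbitrary dynamics with update clipping

The remaining range $2/3<c<1$ contains the default. Here clipping and factorization together prevent the preconditioner from freezing. The proof is in Appendix C.

**Theorem 7.1.** *Let $2/3<c<1$, $1\le d<\infty$ and $\delta,\rho_0>0$, and let $F$ be dissipative. There are a separable dataset and a non-empty open set of initializations satisfying (A2) from which Adafactor $\delta$-simulates $F$. Along these runs, $f(X_k)\to0$ and $\inf_kk^\delta f(X_k)>0$.*

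Theorems 5.1, 5.2, 6.1 and 7.1, together with Corollary 1, give the dichotomy.

**Corollary 3.** *Fix $\rho_0>0$, $1\le d<\infty$ and $c\in[0,1]$. Adafactor converges in direction on all instances satisfying (A1) and (A2) if and only if $c=1$. It does so on all instances satisfying (A1)–(A3) if and only if $c>2/3$.*

**Impact of matrix factorization.** Take $c=0.8$, $d=1$ and the dataset of Theorem 7.1 for the field of Corollary 1. From almost every initialization, the unfactored algorithm converges in direction with loss $O(\exp(-2.5k^{0.2}))$. From an open set of initializations, Adafactor has loss $\Omega(k^{-\delta})$ and no limiting direction.

## 8 Summary of proof challenges and techniques

**Challenge I. Clipped steps need not descend.** An entry whose row and column sums are both small can receive a huge update and use up the whole clipping budget. The smoothness error, of order $1/k$, may then exceed the progress of all other entries. Summing this error only gives a polynomial upper bound on the loss.

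**Solution.** For $c=1$, a rescaled preconditioner is monotone and has logarithmic total variation on a log scale. It is therefore nearly constant on most intervals of length $k^{5/6}$. On those intervals we control the distance to a sublevel set, and this bounds the loss.

**Challenge II. A loss couples its variables symmetrically.** Simulating a general field requires one variable to influence another without feedback.

**Solution.** We give one column very large gradients, so that its entries barely move. Their gradients still enter the row sums, and so rescale the updates in a lighter column. Each row then acts as a neuron with activation $(1+t^2)^{-1/2}$. The effective step-sizes and decay rates depend on the trajectory, so we prove the simulation for arbitrary sequences of both.

**Challenge III. For $c>2/3$ the preconditioner tends to freeze.** This would stop the simulation after a finite amount of simulated time.

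**Solution.** We add one entry in its own row and column and trap it in a sign-alternating oscillation. It keeps clipping active and slows the loss so much that new gradients always dominate old ones.

## 9 Conclusion

With the standard step-size and constant clipping, $1-1/k$ is the only decay rate in Adafactor's family that guarantees a limiting classifier on separable data. At the default rate, the guarantee holds without factorization and fails with it. This gives an independent reason for the choice $c=1$ favored in [7].

**Limitations.** The main results concern exact gradients, the exponential loss and $\epsilon_1=0$. The counterexamples are worst-case constructions with general matrix inputs. They evolve very slowly, and Theorem 7.1 uses initializations far from the origin. We report no experiments and make no claim about how often this behavior occurs in neural networks.

## References

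[1] G. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

[2] B. Baek, M. Song, and C. Yun. Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. Preprint, 2025.

[3] C. Fan, M. Schmidt, and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS*, 2025.

[4] K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6, 1993.

[5] E. Gronich and G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

[6] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

[7] Y. Hong and J. Lin. Theoretical investigation of Adafactor for non-convex smooth optimization. *NeurIPS*, 2025.

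[8] J. Kim, D. Song, and C. Yun. From geometry to generalization: why row normalization can beat Adam and Muon. arXiv:2610.11309, 2026.

[9] D. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

[10] M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

[11] S. Nguyen, L. Chen, B. Liu, and Q. Liu. Memory-efficient optimization with factorized Hamiltonian descent. *AISTATS*, 2025.

[12] Q. Qian and X. Qian. The implicit bias of AdaGrad on separable data. *NeurIPS*, 2019.

[13] R. Rajpal and B. Leimkuhler. Low-rank friction for memory-efficient transformer pretraining. arXiv:2609.30342, 2026.

[14] N. Shazeer and M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. *ICML*, 2018.

[15] D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

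[16] M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.

[17] B. Wang and N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.

[18] B. Wang, Q. Meng, W. Chen, and T.-Y. Liu. The implicit bias for adaptive optimization algorithms on homogeneous neural networks. *ICML*, 2021.

[19] C. Zhang, D. Zou, and Y. Cao. The implicit bias of Adam on separable data. *NeurIPS*, 2024.

## A Proof detail for Theorems 5.1 and 5.2

### A.1 Preliminary

Let $f_k=f(X_k)$, $\Delta_k=X_{k+1}-X_k$, $B=\max_s\|Z_s\|_F$ and $D=d\sqrt{mn}$. In this appendix, constants may depend on everything except time.

Put $\hat G_k=G_k/f_k=\nabla\log f(X_k)$. Since $-\hat G_k$ is a convex combination of the data, $\gamma\le\|\hat G_k\|_F\le B$. The Hessian of $\log f$ is a covariance matrix of the data, so $\log f$ is $B^2$-smooth. If $d<\infty$, then $\|\Delta_k\|_F\le D\rho_k$, and for a constant $\kappa_0$,

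$$\log f_{k+1}\le\log f_k+\langle\hat G_k,\Delta_k\rangle+\kappa_0/k,\qquad \langle\hat G_k,\Delta_k\rangle<0.\tag{5}$$

To separate the scale of $V_k$ from its shape, define

$$\nu_k=\beta_k\nu_{k-1}+(1-\beta_k)f_k^2,\qquad u_k=f_k/\sqrt{\nu_k},\qquad \alpha_k=k^{-c}u_k^2.$$

Then $\alpha_1=1$ and $1-\alpha_k=\beta_k\nu_{k-1}/\nu_k$. With $\hat V_k=V_k/\nu_k$,

$$\hat V_k=(1-\alpha_k)\hat V_{k-1}+\alpha_k\hat G_k\odot\hat G_k,\qquad U_k=u_k\hat U_k,\qquad \hat U_k=\hat G_k\big/\sqrt{\mathcal F(\hat V_k)}.\tag{6}$$

The same holds for the unfactored algorithm with $\mathcal F$ omitted.

### A.2 A technical lemma

The following argument is standard [16, 6, 12].

**Lemma A.1.** *Suppose that $\Delta_k$ is a positive multiple of $-\hat G_k/H_k$, where $H_k\to H$ and $H$ has positive entries. If $\Delta_k\to0$ and $f_k\to0$, then the run maximizes the $H$-margin.*

*Proof.* Let $\gamma_H$ be the margin of $X_H$. Then $\|\hat G_k\|_{1/H}\ge\langle-\hat G_k,X_H\rangle\ge\gamma_H$. Since $H_k\to H$,

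$$-\langle\hat G_k,\Delta_k\rangle=(1-o(1))\|\hat G_k\|_{1/H}\|\Delta_k\|_H.$$

Smoothness and $\Delta_k\to0$ give $\log f_{k+1}\le\log f_k-(\gamma_H-o(1))\|\Delta_k\|_H$. The length $L_k=\sum_{l<k}\|\Delta_l\|_H$ diverges because $f_k\to0$. Hence

$$\min_s\langle Z_s,X_k\rangle\ge-\log f_k\ge(\gamma_H-o(1))L_k,\qquad \|X_k\|_H\le(1+o(1))L_k.$$

Every limit point of $X_k/\|X_k\|_H$ therefore equals $X_H$. □

### A.3 Bounding the loss for $c=1$

Here $kV_k=\sum_{l\le k}G_l\odot G_l$. Let $R_{k,i}$, $C_{k,j}$ and $S_k$ be its row, column and total sums. They are positive and non-decreasing in $k$. Set

$$H_{k,ij}=\sqrt{R_{k,i}C_{k,j}}\le S_k,\qquad p_k=\|G_k/H_k\|_F,\qquad \Lambda_k=\sum_i\log R_{k,i}+\sum_j\log C_{k,j}.$$

The update becomes

$$\Delta_k=-\sigma_kG_k/H_k,\qquad \sigma_k=\rho_0\min\Big\{\sqrt{S_k},\ \frac{D}{\sqrt k\,p_k}\Big\}.\tag{7}$$

From $1/\sqrt{RC}\le1/R+1/C$ and $1-t\le-\log t$, we get for $k\ge2$

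$$\|G_k\|_{1/H_k}^2\le\Lambda_k-\Lambda_{k-1},\qquad H_k\le e^{\Lambda_k-\Lambda_{k-1}}H_{k-1}.\tag{8}$$

Also $1/(RC)\le R^{-2}+C^{-2}$ and $(R_{k,i}-R_{k-1,i})/R_{k,i}^2\le1/R_{k-1,i}-1/R_{k,i}$, with the same bound for columns. Therefore

$$\sum_kp_k^2<\infty.\tag{9}$$

**Proposition A.1.** *Under the conditions of Theorem 5.1, $\sup_kf_k<\infty$.*

*Proof.* By (5), $f_k$ grows at most polynomially, so $\Lambda_{2k}-\Lambda_1=O(\log k)$. Let $M_k=\max_{l\le k}f_l$. Fix a large $k$ and write $M=M_{2k}$. For $k\le l\le l'\le2k$, we have $S_l=O(kM^2)$ and, by (5),

$$f_{l'}\le f_l+O\big(M(l'-l)/k\big).\tag{10}$$

Split $[k,2k]$ into $O(k^{1/6})$ consecutive intervals $[j,j']$ of length $\asymp k^{5/6}$. Call an interval *good* if $\Lambda_{j'}-\Lambda_j\le1$. Only $O(\log k)$ intervals are not good.

**Step 1: Distance to a sublevel set.** Fix a good interval. Let $A_l$ be the $\|\cdot\|_{H_l}$-distance from $X_l$ to $\mathcal C=\{f\le f_j\}$, attained at $\bar X_l$. By convexity,

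$$f_l-f_j\le\langle G_l,X_l-\bar X_l\rangle\le\|G_l\|_{1/H_l}A_l.\tag{11}$$

Since $\|\Delta_l\|_{H_l}^2=\sigma_l|\langle G_l,\Delta_l\rangle|$, it follows that

$$\|X_{l+1}-\bar X_l\|_{H_l}^2\le A_l^2-\sigma_l\big[2(f_l-f_j)-Bf_l\|\Delta_l\|_F\big].$$

If the bracket is nonnegative, the step does not increase the $H_l$-distance to $\mathcal C$.

If it is negative, then $\log f_l\le\log f_j+O(k^{-1/2})$, and by (5) the same holds for $f_{l+1}$. Now $\log f(X+tX^\circ)\le\log f(X)-\gamma t$ for $t\ge0$. So $X_{l+1}$ is within Frobenius distance $O(k^{-1/2})$ of $\mathcal C$, and within $H_l$-distance $O(\sqrt{S_l/k})=O(M)$.

In both cases (8) gives $A_{l+1}\le e^{\Lambda_{l+1}-\Lambda_l}\max\{A_l,O(M)\}$. As $A_j=0$, we get $A_l=O(M)$ on the whole interval.

**Step 2: Increase over a good interval.** One of the last $\lceil k^{2/3}\rceil$ indices $l$ of the interval satisfies $\Lambda_l-\Lambda_{l-1}\le k^{-2/3}$. For this index, (8) and (11) give $f_l\le f_j+O(Mk^{-1/3})$. By (10), $f_{j'}\le f_j+O(Mk^{-1/3})$.

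**Step 3: Putting together.** By (10), the increase over any interval, or any part of one, is $O(Mk^{-1/6})$. Adding the good intervals, the other intervals and one incomplete interval gives

$$M_{2k}\le M_k+O\big(M_{2k}k^{-1/6}\log k\big).$$

The factors $k^{-1/6}\log k$ are summable over powers of two, so $M_k$ is bounded. □

### A.4 Proof of Theorem 5.1

By (5) and (7), $\log f_{l+1}\le\log f_l-\gamma^2\sigma_lf_l/S_l+\kappa_0/l$. For $k/2\le l\le k$, put

$$\bar f_l=f_l\exp\Big(-\kappa_0\sum_{k/2\le i<l}1/i\Big).$$

Then $\bar f_l\le f_l\lesssim\bar f_l$. Using $e^t\ge1+t$, we get $1/\bar f_{l+1}\ge1/\bar f_l+\gamma^2\sigma_l/S_k$. Hence

$$f_k\lesssim S_k\Big/\sum_{k/2\le l<k}\sigma_l.\tag{12}$$

Suppose that $S_k\to\infty$. By (9), the average of $lp_l^2$ over $k/2\le l<k$ tends to zero. At least half of these terms are at most twice their average. So (7) gives $k^{-1}\sum_{k/2\le l<k}\sigma_l\to\infty$, and (12) gives $f_k=o(S_k/k)$.

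By Proposition A.1, $S_k-S_{k-1}\le B^2f_k^2\lesssim f_k=o(S_k/k)$. Thus $S_k=k^{o(1)}$ and $f_k\le k^{-1+o(1)}$. But then $S_k\le B^2\sum_lf_l^2<\infty$, a contradiction.

So $S_k$ is bounded. It follows that $f_k\to0$, and that $H_k$ converges to a positive multiple of $\sqrt{\mathcal F(V_\infty)}$. Lemma A.1 completes the proof. □

### A.5 Proof of Theorem 5.2

By (5), $f_l\gtrsim f_k$ for $k/2<l\le k$. These indices carry weight at least $1-e^{-1/2}$ in $\nu_k$. So $u_k=O(1)$ and $\alpha_k\to0$. Also $\alpha_k<1$ for $k\ge2$.

The entries of $\hat V_k$ and $\mathcal F(\hat V_k)$ are at most $B^2$, so $\langle\hat G_k,\hat U_k\rangle\ge\gamma^2/B$. Combining (5) with $\nu_{k+1}\ge\beta_{k+1}\nu_k$ gives constants $\kappa_1,\kappa_2>0$ such that

$$u_{k+1}^2\le u_k^2\exp(\kappa_1k^{-c}-\kappa_2\eta_ku_k).$$

Call step $k$ *slow* if $\kappa_2\eta_ku_k<2\kappa_1k^{-c}$. A slow step raises $u^2$ by at most $O(\alpha_k)$. Every other step lowers it by at least a constant times $\alpha_k$. At a slow step, (3) gives $u_k\lesssim k^{1/2-c}(1+\|U_k\|_F)$. Since $c>2/3$,

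$$\Sigma_k:=\sum_{l\le k}\alpha_l\lesssim1+\sum_{\text{slow }l\le k}\alpha_l\lesssim1+\sum_{l\le k}l^{1-3c}\|U_l\|_F^2.\tag{13}$$

Under (A3), compactness bounds the row and column sums of $\hat V_k$ away from zero. Then $\|U_k\|_F=O(1)$ for Adafactor, so $\Sigma_k$ is bounded.

For the unfactored algorithm and $l\ge2$,

$$l^{-c}U_{l,ij}^2=1-\frac{(1-\alpha_l)\hat V_{l-1,ij}}{\hat V_{l,ij}}\le\log\frac{\hat V_{l,ij}}{\hat V_{l-1,ij}}-\log(1-\alpha_l).$$

So $\sum_{l\le k}l^{-c}\|U_l\|_F^2\lesssim\Sigma_k$. Since $l^{1-2c}\to0$, (13) yields $\Sigma_k\le O(1)+\Sigma_k/2$. Again $\Sigma_k$ is bounded.

In both cases $\hat V_k$ converges by (6), and its limit is at least $\hat V_1\prod_{l\ge2}(1-\alpha_l)$. The preconditioner therefore has a positive limit. Moreover,

$$f_k^2\lesssim\nu_k=\nu_1\prod_{l=2}^k\frac{\beta_l}{1-\alpha_l}\lesssim\exp\Big(-\sum_{l\le k}l^{-c}\Big).$$

Lemma A.1 now applies. □

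## B Proof detail for Theorem 6.1

### B.1 Preliminary

Let $M=1+\max_{|z|\le1}|F(z)|$, and let $L$ be a Lipschitz constant of $F$ on the unit ball. Decreasing $\delta$ only strengthens the claims. By dissipativity and compactness, we may therefore assume that $\delta\le1$ and that every step of the form (2) maps the unit ball into itself.

Let $\phi(t)=(1+t^2)^{-1/2}$. We use the following theorem of [10]: if $\phi$ is continuous and not a polynomial, the functions $z\mapsto\phi(\langle A,z\rangle+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^N$.

**Lemma B.1.** *For every sufficiently small $h>0$, there are affine functions $\ell_i(z)=\langle A_i,z\rangle+b_i$ and vectors $\pi_i\in\mathbb R^N$, $1\le i\le p$, such that*

$$\sup_{|z|\le1}\Big|\sum_i\pi_i\phi(\ell_i(z))-z-hF(z)\Big|\le\frac{h\delta}4,\qquad \sum_i|\pi_i||A_i|^2\le1.$$

*Proof.* Take a fixed network that approximates $F$ within $\delta/8$, and multiply it by $h$. Approximate each coordinate $z_j$ by $[\phi(1+h^2z_j)-\phi(1)]/(h^2\phi'(1))$, with error $O(h^2)$. Constants are units with $A_i=0$. The combined network has $\sum_i|\pi_i||A_i|^2=O(h)$. □

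Fix such a network with $h\le\delta/(4M(M+L))$. Let $K$ be a large integer. Up to the end of Section B.2, implied constants depend only on this network and on $N$.

We use matrices with rows $0,\dots,p$, so $n=p+1$, and with $m=3K^2-2$ columns. Let $a=(2,K,1,\dots,1)\in\mathbb R^m$, so that $|a|=2K$. Define the affine matrix-valued map $G^\circ$ by

$$G^\circ(z)_{0j}=-Ka_j,\qquad G^\circ(z)_{i1}=-1,\qquad G^\circ(z)_{i2}=\ell_i(z)\qquad(i\ge1),$$

with all other entries zero. Put

$$PY=\sum_{i\ge1}\pi_iY_{i1},\qquad \xi(Y)=\frac Km\sum_jY_{0j}.$$

Let $Y^\circ$ have entries $1/K$ in row $0$ and zeros elsewhere.

### B.2 Technical lemmas

**Lemma B.2.** *Let $\alpha_k,\alpha_k'\in[0,1]$ be arbitrary with $\alpha_1=1$, and let $0\le\epsilon\le K^{-3}$. Let $Y_1=0$ or $\|Y_1-Y^\circ\|_F\le K^{-2}$. Given matrices $J_k$, define $z_k=PY_k$ and*

$$\hat V_k=(1-\alpha_k)\hat V_{k-1}+\alpha_k(J_k\odot J_k+\epsilon),\quad \hat U_k=\frac{J_k}{\sqrt{\mathcal F(\hat V_k)}},\quad Y_{k+1}=(1-\alpha'_k)Y_k-\alpha'_k\frac{\hat U_k}K.$$

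*Suppose that*

$$\|J_l-G^\circ(z_l)\|_F\le K^{-1/9}\tag{14}$$

*for all $l\le k$. Then $|z_{k+1}|\le2$, and $\sqrt m/2\le\|\hat U_k\|_F\le\sqrt{mn}$, and for $i\ge1$,*

$$\hat U_{k,0j}=-1+O(1/K),\qquad \hat U_{k,i1}=O(K),\qquad \hat U_{k,i2}=O(1).\tag{15}$$

*If (14) holds for all $l$ and $\sum\alpha_k=\sum\alpha'_k=\infty$, then $(z_k)$ $\delta$-follows $F$, with $|z_k-w_k|\le\delta/2$.*

*Proof.* Put $w_0=z_1$, $E_k=z_k-w_{k-1}$ and $w_k=w_{k-1}+\alpha_kE_k$. Define numbers in $[0,1]$ by

$$q_1=0,\qquad q_k'=(1-\alpha_k)q_k,\qquad q_{k+1}=(1-\alpha'_k)q'_k+\alpha'_k.$$

We prove by induction that

$$|w_{k-1}|\le1,\qquad |E_k-hq_kF(w_{k-1})|\le\tfrac{h\delta}2\,q_k(2-q_k).\tag{16}$$

This is clear for $k=1$. Assume it up to $k$. Then $|E_l|\le hMq_l\le\delta/4$ for $l\le k$, and (2) holds at step $k$ with $\tau_k=h\alpha_kq_k$. In particular, $|w_k|\le1$ and $|z_l|\le2$ for $l\le k$.

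**Step 1: The factorization.** Let $\mathsf E_k$ denote the moving average over steps $1,\dots,k$ with rates $\alpha_l$, so that $w_k=\mathsf E_kz$. Put $r_i=\mathsf E_k[1+\ell_i(z)^2]$.

By (14), row $i\ge1$ of $\hat V_k$ sums to $r_i+O(K^{-1/9})$. Column $j$ sums to $K^2a_j^2(1+O(1/K))$. Both row $0$ and the whole matrix sum to $4K^4(1+O(1/K))$. Hence $\hat U_{k,0j}=-1+O(1/K)$ and

$$\hat U_{k,ij}=\frac{2KJ_{k,ij}}{a_j\sqrt{r_i}}\big(1+O(K^{-1/9})\big)\qquad(i\ge1).\tag{17}$$

This proves (15). It also gives $\|\hat U_k\|_F^2=m+pK^2+O(K^{2-1/9})$, which lies in $[m/4,mn]$ for large $K$.

**Step 2: The network.** The variance $v_k=\mathsf E_k|z-w_k|^2$ satisfies

$$v_k=(1-\alpha_k)v_{k-1}+\alpha_k(1-\alpha_k)|E_k|^2,$$

so $v_k\le h^2M^2$. Thus $0\le r_i-1-\ell_i(w_k)^2\le|A_i|^2h^2M^2$. The function $r^{-1/2}$ is $\frac12$-Lipschitz on $[1,\infty)$. By (17) and Lemma B.1,

$$\big|-P\hat U_k/K-w_k-hF(w_k)\big|\le\tfrac{h\delta}4+\tfrac12h^2M^2+O(K^{-1/9})\le\tfrac{h\delta}2.\tag{18}$$

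**Step 3: Closing the induction.** We have $z_k-w_k=(1-\alpha_k)E_k$ and $|F(w_k)-F(w_{k-1})|\le LhM\alpha_kq_k\le\frac\delta2\alpha_kq_k$. So (16) gives

$$|z_k-w_k-hq'_kF(w_k)|\le\tfrac{h\delta}2q_k'(2-q_k+\alpha_kq_k)=\tfrac{h\delta}2q'_k(2-q'_k).\tag{19}$$

Now $E_{k+1}=(1-\alpha'_k)(z_k-w_k)+\alpha'_k(-P\hat U_k/K-w_k)$. Average (19) and (18) with these weights. Since $q(2-q)$ is concave and equals $1$ at $q=1$, we obtain (16) at $k+1$. In particular $|z_{k+1}|\le2$.

**Step 4: Infinite time.** We have $q_{k+1}-q_k=\alpha'_k(1-q'_k)-\alpha_kq_k$. Suppose that $\sum\alpha_kq_k<\infty$. Then $\sum\alpha'_k(1-q'_k)<\infty$ and $q_k$ converges. Its limit is zero because $\sum\alpha_k=\infty$. This contradicts $\sum\alpha'_k=\infty$, so $\sum\tau_k=\infty$. □

We now build data whose gradients satisfy (14). Let $\mathcal Z=-\mathcal Z$ be a $K^{-1/4}$-net of the ball $\{|\zeta|\le2\}$, contained in that ball and of size $O(K^{N/4})$. For $\zeta\in\mathcal Z$, define $Z_\zeta$ by

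$$\langle Z_\zeta,Y\rangle=-\langle G^\circ(\zeta),Y\rangle+K^{-1/2}\Big(\tfrac12|\zeta|^2\xi(Y)-\langle\zeta,PY\rangle\Big).$$

Then $\|Z_\zeta+G^\circ(\zeta)\|_F=O(K^{-1/2})$. So all entries of $Z_\zeta$ in row $0$ and in column $1$ are positive, which gives (A1) and (A3). For $\Theta>0$, let $f^0$ be the loss (1) for the data $\Theta Z_\zeta$.

**Lemma B.3.** *Let $X_{k+1}=X_k-s_k\hat U_k/K$, where $\hat U_k$ is given by (6) with $\hat G_k=\nabla\log f^0(X_k)$. Here $s_k>0$ and $\alpha_k\in(0,1]$ are arbitrary, with $\alpha_1=1$. Put $T_k=T_1+\sum_{l<k}s_l$, and assume one of the following:*

*(a) $X_1=0$, $T_1=0$ and $\Theta s_1\ge K$;*

*(b) $T_1=K/\Theta$ and $\|X_1/T_1-Y^\circ\|_F<K^{-2}$.*

*Then $J_k=\hat G_k/\Theta$ satisfies (14) for all $k$, with $Y_k=X_k/T_k$ (and $Y_1=0$ in case (a)). Moreover,*

$$2K^2\Theta s_k\le\log f^0(X_k)-\log f^0(X_{k+1})\le4K^2\Theta s_k.\tag{20}$$

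*If $\sum s_k=\sum\alpha_k=\infty$, the run $\delta$-simulates $F$.*

*Proof.* Rescaling all gradients does not change $\hat U_k$. So $Y_k$ obeys the recursion of Lemma B.2 with $\alpha'_k=s_k/T_{k+1}$.

Let $\bar\zeta_k$ be the mean of $\zeta$ under weights proportional to $\exp(-\Theta\langle Z_\zeta,X_k\rangle)$. Since $G^\circ$ is affine, $J_k=G^\circ(\bar\zeta_k)+O(K^{-1/2})$ in Frobenius norm. It suffices to show by induction that $|\bar\zeta_k-z_k|\le2K^{-1/8}$. In case (a) with $k=1$, both vectors are zero by symmetry.

In all other cases, $Y_k$ is a convex combination of the matrices $-\hat U_l/K$ with $l<k$ and, in case (b), of $Y_1$. By Lemma B.2, $\|Y_k\|_F=O(1)$, $|z_k|\le2$, $Y_{k,i2}=O(1/K)$ and $\xi(Y_k)=1+O(1/K)$. Up to a term independent of $\zeta$,

$$\langle Z_\zeta,Y_k\rangle=\tfrac12K^{-1/2}|\zeta-z_k|^2+O(1/K).$$

This is $O(1/K)$ at the net point nearest to $z_k$. It is larger by at least $K^{-3/4}/4$ whenever $|\zeta-z_k|\ge K^{-1/8}$. Since $\Theta T_k\ge K$, such points have total weight $O(K^{N/4}e^{-K^{1/4}/4})$. This completes the induction.

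By (15), $\langle Z_\zeta,-\hat U_k/K\rangle=\sum_ja_j(1+O(1/K))+O(1)\in[2K^2,4K^2]$ for every $\zeta$. This gives (20).

Finally, $T_k\to\infty$ implies $\sum\alpha'_k=\infty$. Also $PX_k/\xi(X_k)=z_k+O(1/K)$ and $\xi(X_k)/\|X_k\|_F\gtrsim1$ for $k\ge2$. The last claim follows from Lemma B.2. □

### B.3 Proof of Theorem 6.1

Fix $K$, and take $f=f^0$ with $\Theta=1/\rho_0$. By (6), Adafactor has the form of Lemma B.3 with $s_k=K\eta_ku_k$. Condition (14) holds at $k=1$ by symmetry, so $\mathrm{RMS}(U_1)\le1$ and $s_1=K\rho_0$. Hence case (a) applies.

By (20), the loss decreases, so $u_k\le1$. Then $\mathrm{RMS}(U_k)\le1$, and clipping is never active. Thus

$$s_k=K\rho_ku_k=K\rho_0k^{(c-1)/2}\sqrt{\alpha_k}.$$

If $T_k$ were bounded, then by (20) $u_k\ge f_k/f_1$ would be bounded away from zero, and $\sum s_k$ would diverge. So $T_k\to\infty$ and $f_k\to0$.

It remains to show that $\sum\alpha_k=\infty$. For $c=0$ we have $\alpha_k=1$. Let $0<c\le2/3$ and suppose that $\sum\alpha_k<\infty$. Then

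$$f_k^2\le\nu_k=\nu_1\prod_{l=2}^k\frac{\beta_l}{1-\alpha_l}\lesssim\exp\Big(-\sum_{l\le k}l^{-c}\Big),$$

and (20) gives $T_k\gtrsim k^{1-c}$ for large $k$. On the other hand, for each fixed $j$, Cauchy–Schwarz gives

$$T_k-T_j\lesssim k^{c/2}\Big(\sum_{l\ge j}\alpha_l\Big)^{1/2},$$

so $T_k=o(k^{c/2})$. Since $c/2\le1-c$, this is a contradiction. □

### B.4 Proof of Corollaries 1 and 2

For Corollary 1, write $v=z-(1/4,0)$ and take

$$F(z)=(-v_2,v_1)+(1/16-|v|^2)v.$$

On the unit circle, $\langle F(z),z\rangle\le\frac14-\frac12\cdot\frac34<0$. For small $\delta$, the scheme (2) stays in the annulus $1/5\le|v|\le3/10$, because $F$ points strictly into it on both boundary circles. Each step advances the angle of $v$ by $(1+O(\delta))\tau_k$.

So the second coordinate of the readout exceeds $1/10$ infinitely often and is below $-1/10$ infinitely often. Since $\xi(X_k)/\|X_k\|_F$ is bounded away from zero, the direction cannot converge. The second component of $P$ is the test input. □

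For Corollary 2, let

$$\Psi(Y)=\langle G^\circ(PY),Y\rangle+\tfrac12K^{1/2}\sum_{i\ge1}Y_{i2}^2+\tfrac12K^{-1/4}\|Y\|_F^2.$$

The only cross term couples columns $1$ and $2$, with coefficients independent of $K$. Since $K^{1/2}K^{-1/4}\to\infty$, $\Psi$ is strongly convex for large $K$. If $\|Y\|_F=O(1)$ and $Y_{i2}=O(1/K)$, then $\|\nabla\Psi(Y)-G^\circ(PY)\|_F=O(K^{-1/4})$.

Take $f(X)=(\Theta K/\lambda)\Psi(\lambda X/K)$, with $\Theta$ so large that $\epsilon=\epsilon_1/\Theta^2\le K^{-3}$. Apply Lemma B.2 inductively with $Y_k=\lambda X_k/K$, $J_k=\nabla\Psi(Y_k)$, $\alpha_k=1-\beta_k$ and $\alpha'_k=\lambda\rho_k$. At each step it shows that clipping is inactive and that $Y_{k+1}$ obeys the two bounds above, so (14) persists. Hence $\lambda PX_k/K$ $\delta$-follows $F$. □

## C Proof detail for Theorem 7.1

### C.1 Preliminary

Fix $K$ as in Appendix B. We will choose a large $Q$, and then a small $\theta>0$. Implied constants may depend on the network and on $K,\rho_0,c,d$, but not on $Q$, $\theta$ or time. Set

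$$\Theta=\theta,\qquad \mu^2=Q\theta^2,\qquad k_0=\lceil2/\theta\rceil.$$

Add one row and one column, so that now $D=d\sqrt{(n+1)(m+1)}$. The data are the block-diagonal matrices $\mathrm{diag}(\Theta Z_\zeta,\pm\mu)$, which are separable. Write $X^0$ for the main block and $t$ for the new corner entry. The other new entries never move, and

$$f=2f^0(X^0)\cosh(\mu t).$$

Let $g_k=\mu\tanh(\mu t_k)$ and $r_k$ be the corner entries of $\hat G_k$ and $\hat V_k$. Let $S_k^0$ be the sum of the main block of $\hat V_k$, and let $\hat U_k^0$ be the update (6) computed from that block alone. Then

$$\hat U_k=\sqrt{1+r_k/S^0_k}\ \mathrm{diag}\Big(\hat U^0_k,\ \sqrt{S^0_k}\,g_k/r_k\Big).\tag{21}$$

So the main block has the form of Lemma B.3 for some $s_k>0$. Initialize it as in case (b). Then $\|\hat U^0_k\|_F\asymp1$ and $S^0_k\asymp\theta^2$ for all $k$. Define

$$x_k=\frac{(-1)^{k-1}t_k}{D\rho_k},\qquad \omega_k=\frac{\|\hat U^0_k\|_F\,r_k}{\sqrt{S^0_k}\,|g_k|},\qquad \varepsilon_k=1-\frac1{\sqrt{1+\omega_k^2}}.$$

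Here $\omega_k$ is the ratio of the norms of the two blocks in (21). A clipped step has length $D\rho_k$. So if step $k$ is clipped, $x_k>0$ and $\omega_k\le1$, then

$$x_{k+1}=\sqrt{1+1/k}\,(1-\varepsilon_k-x_k),\qquad \varepsilon_k\asymp\omega_k^2,\qquad s_k\asymp\omega_k/\sqrt k.\tag{22}$$

With all $\varepsilon_k$ set to zero, this recursion has the solution

$$x_k^*=\sqrt k\sum_{l\ge k}(-1)^{l-k}l^{-1/2}.$$

It lies in $[1/2,1]$ because $l^{-1/2}$ is convex and decreasing. We take $|x_1-x_1^*|<\theta$. Together with case (b), this defines an open set of initializations satisfying (A2).

### C.2 The oscillation persists

**Proposition C.1.** *If $Q$ is large and $\theta$ is then small enough, the following hold for all $k$:*

*(i) $\theta\le x_k\le2$, and $x_k\ge1/4$ if $k\le k_0+1$;*

*(ii) step $k$ is clipped, $u_k\asymp1$, and $\omega_k\asymp Q\theta/(x_k\sqrt k)$.*

*Proof.* Statement (i) holds at $k=1$. Assume (i) up to $k$ and (ii) up to $k-1$. We prove (ii) at $k$ and then (i) at $k+1$.

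By (i), $Q\theta/(x_l\sqrt l)\lesssim Q\min\{l^{-1/2},\sqrt\theta\}$ for $l\le k$. So for $l<k$ and small $\theta$, (22) applies and gives

$$\varepsilon_l\le\tfrac1{20},\qquad x_l+x_{l+1}\ge\tfrac{19}{20},\qquad s_l\lesssim Q/l.\tag{23}$$

**Step 1: The loss varies slowly.** By (20) and (23), for $l\le k$,

$$1\le f^0(X^0_l)/f^0(X^0_k)\le(ek/l)^{O(Q\theta)}.$$

Take $\theta$ so small that this exponent is at most $\min\{\delta,1/2\}$ and that $2\mu D\rho_0\le1$. Then $\cosh(\mu t_l)\le2$, and

$$\tfrac12\le f_l/f_k\le2(ek/l)^{\min\{\delta,1/2\}}.\tag{24}$$

The constants in (24) are absolute. The constants derived next therefore do not grow during the induction.

**Step 2: Estimating $r_k$.** Let $v_l=(1-\beta_l)\prod_{j=l+1}^k\beta_j$ for $l\le k$. These weights sum to one and satisfy $v_l\asymp v_{l+1}$. Those with $l\le k/2$ have total at most $\exp(-k^{1-c}/2)$. Because $c<1$, it follows that $\sum_lv_l(k/l)^2=O(1)$.

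By (24), $\nu_k=\sum_lv_lf_l^2\asymp f_k^2$, so $u_k\asymp1$. Next, $|g_l|\asymp\mu^2x_l/\sqrt l$ and $r_k=\nu_k^{-1}\sum_lv_lf_l^2g_l^2$. Hence

$$\frac{\mu^4}k\sum_lv_lx_l^2\ \lesssim\ r_k\ \lesssim\ \frac{\mu^4}k\sum_lv_l\Big(\frac kl\Big)^2.$$

The sum on the left is bounded below by a positive constant. For $k=1$ this follows from $x_1\ge1/4$. For $k\ge2$ it follows from (23) and $v_l\asymp v_{l+1}$. Therefore $r_k\asymp\mu^4/k$ and

$$\omega_k\asymp\frac{\mu^2}{\theta x_k\sqrt k}=\frac{Q\theta}{x_k\sqrt k}\lesssim Q\sqrt\theta.$$

By (21), $\|U_k\|_F\gtrsim1/\omega_k$, which exceeds $D$ for small $\theta$. This proves (ii), and also $\varepsilon_k\le1/20$.

**Step 3: The next iterate.** The bound $x_{k+1}\le2$ is immediate from (22). If $k\le k_0$, then $\varepsilon_l\lesssim Q^2\theta^2/l$ for $l\le k$, and

$$|x_{k+1}-x^*_{k+1}|\le\sqrt{k+1}\Big(\theta+\sum_{l\le k}\frac{\varepsilon_l}{\sqrt l}\Big)\lesssim\theta^{1/2}+Q^2\theta^{3/2}.$$

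So $x_{k+1}\ge1/4$ for small $\theta$.

If $k>k_0$, applying (22) twice gives

$$\frac{x_{k+1}}{\sqrt{1+1/k}}\ge x_{k-1}+\varepsilon_{k-1}-\varepsilon_k-\frac1k.\tag{25}$$

When $x_{k-1}\ge1/4$, the right side is at least $\frac14-\frac1{20}-\frac\theta2\ge\theta$.

When $x_{k-1}<1/4$, (23) gives $x_k\ge1/2$, so $\varepsilon_k=O(Q^2\theta^2/k)\le1/k$. The right side of (25) is then at least $x_{k-1}+\varepsilon_{k-1}-2/k$. There are two cases.

- If $x_{k-1}\ge2\theta$, this is at least $\theta$, because $2/k\le\theta$.
- If $x_{k-1}<2\theta$, then $\varepsilon_{k-1}\gtrsim Q^2/k$. For large $Q$ this exceeds $2/k$, and the right side is at least $x_{k-1}\ge\theta$.

Thus (i) holds at $k+1$. □

### C.3 Proof of Theorem 7.1

By Proposition C.1 and (22), $s_k\gtrsim Q\theta/k$ and $\alpha_k=k^{-c}u_k^2\asymp k^{-c}$. Both series diverge. By Lemma B.3, the main block $\delta$-simulates $F$ and $f^0(X^0_k)\to0$.

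The remaining entries are bounded. So the full run $\delta$-simulates $F$ with the same $P$ and $\xi$, and $f(X_k)\to0$. Finally, (24) with $l=1$ gives $f(X_k)\ge\frac12(ek)^{-\delta}f(X_1)$. □
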